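# Filtering Extreme Opinions in Well-Connected Networks with Large, Comparable Degrees: The Worst-Case Critical Threshold Distribution Is Uniform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study opinion dynamics in which each node discards a personal number of the highest and lowest opinions around it and averages the rest. When all nodes use the same threshold, even very high connectivity does not ensure consensus. We show that independent random thresholds change this. Take any undirected network on $n$ nodes whose minimum and maximum degrees satisfy $d\ge2$ and $d^2\ge C\Delta\ln\Delta$, and in which every cut between two communities has at least $C\Delta\ln n$ edges. Suppose the fraction of neighbors that each node discards at either end is stochastically dominated by the uniform distribution on $[0,1/(1+\epsilon)]$. Then, with high probability, consensus is reached from every initial condition. Here $C$ and the notion of community depend only on $\epsilon$. Conversely, every distribution that is not dominated by the uniform distribution on $[0,1]$ fails on some networks in this class, and the order $\Delta\ln n$ cannot be lowered. The same assumptions yield complete cascades in the threshold model of Granovetter and Watts.

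## 1 Introduction

A central question about social networks is whether local interactions lead a population to agree. If individuals average all the opinions they hear, a connected network suffices (DeGroot, 1974). If they first discard the most extreme opinions, two groups can be joined by many links and still never influence each other. Consensus is then governed by a property called *robustness* (LeBlanc et al., 2013), which is much stronger than connectivity and is coNP-complete to test (Zhang et al., 2015).

In models of binary decisions, it has long been understood that differences between individuals matter. Granovetter (1978) observed that a behavior spreads through a fully mixed population when the distribution function of the thresholds lies above the diagonal. Watts (2002) derived a cascade condition for random networks, and rigorous treatments are available for locally tree-like models (Lelarge, 2012; Rossi et al., 2019). Uniformly distributed thresholds also underlie the work of Kempe et al. (2003) on influence maximization. For general networks with large and comparable degrees, Pęski (2021) showed that, under a stability assumption, the average action in every equilibrium lies approximately between the extreme fixed points of the distribution function; see also Pęski (2025). This gives no restriction when those fixed points are $0$ and $1$, and a statement about averages cannot exclude a small dissenting community.

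Heterogeneous thresholds were brought into the filtering dynamics by Sundaram (2016), who extended the robustness criterion and verified it for three random graph models. There the thresholds are bounded, and consensus is produced by the randomness of the edges. Cheng and Mei (2026) recently obtained a similar criterion for populations that mix averaging and median rules, and studied the effect of the mixing proportion numerically. These works leave open what the heterogeneity itself can achieve. Which threshold distributions bring about consensus on a network that is given, rather than random?

In this paper, we answer this question, up to borderline distributions, for undirected networks whose minimum degree $d\ge2$ and maximum degree $\Delta$ satisfy $d^2\ge C_\epsilon\Delta\ln\Delta$. This includes all regular networks of sufficiently large constant degree. We assume that the thresholds are independent, and that the discarded fractions are dominated by the uniform distribution on $[0,1/(1+\epsilon)]$. We prove that robustness then holds with high probability whenever every cut between two communities has at least $C_\epsilon\Delta\ln n$ edges (Theorem 3). No symmetry, spectral gap or tree-like structure is needed, and the mean threshold may be almost half the degree. We then show that the uniform distribution is the boundary for such a guarantee, and that the order $\Delta\ln n$ is optimal (Theorem 4). The main tool is a counting theorem for the cuts between communities (Theorem 2).

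### Notation and Definitions

A network $\mathcal G=\{\mathcal V,\mathcal E\}$ is a simple undirected graph on $n$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The minimum and maximum degrees are $d$ and $\Delta$, and we assume $d\ge2$ throughout. For $X,Y\subseteq\mathcal V$, let
$$d_i(X)=|\mathcal N_i\cap X|,\qquad u_i(X)=\frac{d_i(X)}{d_i},\qquad \operatorname{vol}(X)=\sum_{i\in X}d_i,\qquad e(X,Y)=\sum_{i\in X}d_i(Y).$$
Thus $e(X,X)$ counts each edge inside $X$ twice. The vector $u(X)$ is the *profile* of $X$. The *sides* of $X$ are $X$ and $X^c=\mathcal V\setminus X$, and $\partial X=e(X,X^c)$ is the number of *cut edges* between them. We write $x_+=\max\{x,0\}$ and $\mathbb N=\{0,1,2,\dots\}$. An event holds *asymptotically almost surely* (a.a.s.) if its probability tends to $1$ as $n\to\infty$.

## 2 Opinion Dynamics with Personal Filtering Thresholds

We use the model of Sundaram (2016). Node $i$ has a fixed threshold $t_i\in\mathbb N$ and an opinion $x_i[k]\in\mathbb R$ at time $k$. We write $\mathcal T$ for the vector of thresholds. At every time-step, node $i$ does the following.

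1. Among the neighboring opinions strictly above its own, it discards the $t_i$ largest, or all of them if there are fewer. It treats the opinions strictly below its own symmetrically. Let $\mathcal M_i[k]$ be the set of neighbors that remain.
2. It moves to
$$x_i[k+1]=w_{ii}[k]x_i[k]+\sum_{j\in\mathcal M_i[k]}w_{ij}[k]x_j[k],\tag{1}$$
where the weights sum to $1$ and are all at least a constant $\eta>0$.

*Consensus is guaranteed* if all opinions converge to a common limit from every initial condition.

The following networks will serve as a running example. For $\ell\ge2$ and $1\le k\le m$, the *chain* $\mathcal C(\ell,m,k)$ consists of $\ell$ cliques of size $m$ in a row, with consecutive cliques joined by $k$ disjoint perfect matchings. Consider two cliques, with $k$ a large multiple of $\ln m$. If every threshold equals $k$, each clique can discard everything it hears from the other, and consensus fails. We will see that independent thresholds spread uniformly between $0$ and $0.98d$ guarantee consensus a.a.s., although almost every node then discards far more than $k$ opinions.

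## 3 Robustness, Cascades and Cuts Between Communities

**Definition 1.** A nonempty set $S$ is **$(\mathcal T+1)$-reachable** if $d_i(S^c)>t_i$ for some $i\in S$, and **unreachable** otherwise. The network is **$(\mathcal T+1)$-robust** if it has no two disjoint unreachable sets.

**Theorem 1** (Sundaram, 2016). *Consensus is guaranteed under (1) if and only if the network is $(\mathcal T+1)$-robust.*

Since the proof of sufficiency is omitted there, we recall the argument of LeBlanc et al. (2013). Scale the initial opinions to have range $[0,1]$. The sets $\{i:x_i[k]<\eta^k/2\}$ and $\{i:x_i[k]>1-\eta^k/2\}$ are disjoint, and they can only shrink because $w_{ii}[k]\ge\eta$. While both are nonempty, one contains a node with more than $t_i$ outside neighbors. That node retains one of these neighbors, and so leaves its set. Hence the range contracts by a factor $1-\eta^n/2$ every $n$ steps.

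It is convenient to express robustness through cascades.

**Definition 2.** A set $A$ is **closed** if it contains every node $i$ with $d_i(A)>t_i$. The **closure** $\langle S\rangle$ is the smallest closed set containing $S$.

The closure is the final set of adopters when $S$ seeds the threshold model of Granovetter and Watts. A nonempty set is unreachable exactly when its complement is closed.

We next define a measure of connectivity that does not involve the thresholds. It uses the cohesive sets of Morris (2000).

**Definition 3.** For $0<\alpha\le1/2$, a nonempty set $X$ is an **$\alpha$-community** if $u_i(X)\ge\alpha$ for all $i\in X$. It is an **$\alpha$-split** if both $X$ and $X^c$ are $\alpha$-communities. The **community connectivity** is
$$\kappa_\alpha=\min\{\partial X: X\text{ is an $\alpha$-split}\},$$
with $\kappa_\alpha=\infty$ if there is no $\alpha$-split.

Unlike edge connectivity, $\kappa_\alpha$ is not limited by the cuts around single nodes.

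**Lemma 1.** *Let $\alpha\le1/4$ and $\kappa=\kappa_\alpha<\infty$.*

*(a) If both sides of $X$ contain an $\alpha$-community, then $\partial X\ge\kappa$.*

*(b) Every $X$ satisfies $\partial X\ge\min\{\kappa,\operatorname{vol}(X)/2,\operatorname{vol}(X^c)/2\}$.*

*(c) If $\operatorname{vol}(X)<\kappa$, then $\partial X\ge\operatorname{vol}(X)/2$.*

*Proof.* For (a), take a smallest cut separating the two communities. A node in neither community has at least half of its neighbors on its own side, since otherwise moving it would reduce the cut. So this cut is an $\alpha$-split.

For (b), we may assume by (a) and symmetry that $X$ contains no $\alpha$-community. We can then delete the nodes of $X$ one at a time so that node $i$ has fewer than $\alpha d_i$ neighbors left in $X$ when it is deleted. Thus $e(X,X)\le2\alpha\operatorname{vol}(X)$, and $\partial X\ge\operatorname{vol}(X)/2$. Part (c) follows from (b), since $\operatorname{vol}(\mathcal V)=2|\mathcal E|\ge2\kappa$. ∎

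## 4 Counting the Splits of a Network

For random graphs with bounded thresholds, robustness can be proved by a union bound over all sets. That approach fails here. In the complete graph, with discarded fractions uniform on $[0,1/(1+\epsilon)]$, the expected number of unreachable sets of size $n/2$ is $(2-2\epsilon)^{n/2}e^{o(n)}$.

We will instead group together sets with similar profiles. This device is due to Pęski (2021), whose bound on the number of groups is exponential in a small multiple of $n$. We need an exponent that is a small multiple of $\partial X/\Delta$, which may be only of order $\ln n$.

Throughout this section, $\alpha\le1/4$ and $0<\kappa=\kappa_\alpha<\infty$, and the constants in $O(\cdot)$ are absolute. We use two known results.

**Lemma 2.** *(a)* (Karger and Stein, 1996) *Suppose every cut of a multigraph on at most $n$ nodes has at least $c>0$ edges. For each positive integer $a$, at most $n^{2a}$ cuts have at most $ac$ edges. Here a cut is an unordered partition into two nonempty sets.*

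*(b)* (Šidák, 1967) *If $(g_1,\dots,g_r)$ is a centered Gaussian vector, then $\mathbb P(|g_j|\le a_j\text{ for all }j)\ge\prod_j\mathbb P(|g_j|\le a_j)$.*

We first merge the nodes into parts of size at least $d/4$, while approximately preserving any given cut. The construction is related to star contraction (Apers et al., 2022).

**Lemma 3.** *There is a random partition of $\mathcal V$ into parts of at least $d/4$ nodes each such that, for every fixed set $X$,*
$$\mathbb E\,\min_Y\operatorname{vol}(X\triangle Y)\le26\,\partial X,$$
*where the minimum is over all unions of parts.*

*Proof.* Let $W$ be the set of unassigned nodes, initially $\mathcal V$. While $W$ is nonempty, apply the first of the following rules that is available.

1. If some $j\in W$ has $d_j(W)<d_j/4$, take the first such $j$. Choose a neighbor of $j$ outside $W$ uniformly at random, and put $j$ in that neighbor's part.
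2. Otherwise, choose $v\in W$ uniformly at random and make $\mathcal N_v\cap W$ a new part. Call $v$ the *center* of this part, although it does not belong to it.

Every part has at least $d/4$ nodes. Call a node *misplaced* if it and the center of its part lie on different sides of $X$. If $Y$ is the union of the parts with centers in $X$, then $X\triangle Y$ is the set of misplaced nodes. Let $M_1$ and $M_2$ be the expected volumes of the misplaced nodes assigned by the two rules.

Given the past, and given that $j$ is assigned in the current application of rule 2, its center is uniform on $\mathcal N_j\cap W$. This set has at least $d_j/4$ nodes. So $j$ contributes to $M_2$ at most four times its number of cut edges, and $M_2\le8\,\partial X$.

Under rule 1, node $j$ chooses among more than $3d_j/4$ assigned neighbors. It is misplaced only if the chosen neighbor is misplaced or lies across the cut. Its contribution to $M_1$ is therefore at most $4/3$ times the expected number of such neighbors. When we sum over $j$, each cut edge is counted at most once. A misplaced node $i$ is counted at most $d_i$ times, and at most $d_i/4$ times if it was itself assigned by rule 1. Hence
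$$M_1\le\tfrac43\left(\partial X+M_2+\tfrac14M_1\right).$$
This gives $M_1\le2(\partial X+M_2)\le18\,\partial X$. ∎

Now fix any partition into parts of at least $d/4$ nodes. Call a set *light* if its volume is less than $\kappa$, and *heavy* otherwise. Call a union of parts $Y$ *stable* if every light union of parts $Q$ that lies within one side of $Y$ has at least $\operatorname{vol}(Q)/8$ edges to the rest of that side.

We count the stable sets by a random contraction, in the spirit of Karger and Stein (1996) and Ghaffari et al. (2020). We analyze it with the exploration argument of Benjamini and Schramm (1996).

**Lemma 4.** *For $b\ge\kappa$, at most $n^{8b/\kappa}e^{512b/d^2}$ stable sets $Y$ satisfy $\partial Y\le b$.*

*Proof.* Give each edge an independent exponential clock of mean $1$, which rings once. Start with the parts as *clusters*. When an edge rings, merge the clusters of its endpoints if at least one of them is light.

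A light final cluster would have no edges leaving it, contrary to Lemma 1(c). So all final clusters are heavy. By Lemma 1(b), every cut of the multigraph obtained by contracting them has at least $\kappa/2$ edges. By Lemma 2(a), the number of unions of final clusters with at most $b$ cut edges is at most
$$2+2n^{2\lceil2b/\kappa\rceil}\le n^{8b/\kappa}.$$
It therefore suffices to show that each stable $Y$ is a union of final clusters with probability at least $e^{-512\,\partial Y/d^2}$.

Run the process with the cut edges of $Y$ removed, still measuring volumes in $\mathcal G$. Let $\tau_i$ be the time at which the cluster of $i$ becomes heavy. Fix $s>0$, and call a remaining edge *open* if it has rung by time $s$. If $\tau_i>s$, then the cluster of $i$ at time $s$ is the whole component of its part under open edges, and this component is light.

Explore the component from the part of $i$. At each step, examine one unexamined remaining edge that leaves the explored set, and add the part at its other end if the edge is open. Suppose the component is light and has $\ell$ parts. Then we find exactly $\ell-1$ open edges. Since $Y$ is stable and each part has volume at least $d^2/4$, we also find at least $\ell d^2/32$ edges that are not open.

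Extend the outcomes to an infinite i.i.d. sequence. The numbers of failures before successive open edges are distributed as $\lfloor E_1/s\rfloor,\lfloor E_2/s\rfloor,\dots$, where the $E_j$ are independent exponentials of mean $1$. As $\mathbb Ee^{E_j/2}=2$, the event under consideration has probability at most
$$\mathbb P\left(E_1+\dots+E_\ell\ge s\ell d^2/32\right)\le\left(2e^{-sd^2/64}\right)^\ell.$$
Summing over $\ell\ge1$ gives $\mathbb P(\tau_i>s)\le4e^{-sd^2/64}$, a bound which is trivial when $2e^{-sd^2/64}>1/2$. Thus $\mathbb E\tau_i\le256/d^2$.

The clocks of the cut edges are independent of the $\tau_i$. If each cut edge $ij$ rings after time $\tau_i+\tau_j$, then it causes no merger, the two processes coincide, and $Y$ is a union of final clusters. By Jensen's inequality, this has probability
$$\mathbb E\exp\Big(-\sum_{\text{cut edges }ij}(\tau_i+\tau_j)\Big)\ge e^{-512\,\partial Y/d^2}.\qquad∎$$

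**Theorem 2.** *Let $0<\gamma<\alpha\le1/4$ and $b\ge\kappa=\kappa_\alpha>0$. Let $\mathcal X$ be a family of $\alpha$-splits, each with at most $b$ cut edges, such that $\|u(X)-u(X')\|_\infty>4\gamma$ for all distinct $X,X'\in\mathcal X$. Then, for an absolute constant $C_1$,*
$$|\mathcal X|\le\exp\left(C_1b\left(\frac{\ln n}{\kappa}+\frac{\ln\Delta}{\gamma^2d^2}\right)\right).$$

*Proof.* We pass to a subfamily close to a single set $Y$, locate the differences from $Y$, and then count the profiles that remain possible.

*Step 1: a common approximation.* By Lemma 3 and Markov's inequality, there is a partition for which at least half of the sets $X\in\mathcal X$ have a union of parts $Y_0$ with $\operatorname{vol}(X\triangle Y_0)\le52b$. Note that $\partial Y_0\le53b$. For each such $X$, choose a union of parts $Y$ that minimizes
$$\partial Y+\tfrac14\operatorname{vol}(X\triangle Y).$$
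Comparison with $Y_0$ gives
$$\partial Y\le66b,\qquad\operatorname{vol}(X\triangle Y)\le264b.\tag{2}$$

The set $Y$ is stable. To see this, let $Q$ be a light union of parts within one side, with $a$ edges to the rest of that side and $a'$ edges to the other side. Moving $Q$ across cannot improve the objective, so $a-a'\ge-\operatorname{vol}(Q)/4$. Lemma 1(c) gives $a+a'\ge\operatorname{vol}(Q)/2$. Hence $a\ge\operatorname{vol}(Q)/8$.

By Lemma 4, at the cost of a factor $\exp(O(b\ln n/\kappa+b/d^2))$ in $|\mathcal X|$, we may assume that a single $Y$ satisfies (2) for all $X\in\mathcal X$.

*Step 2: locating the differences.* Let $B$ be the set of endpoints of the cut edges of $Y$, so that $|B|\le132b$. Take $X\in\mathcal X$ and put $Z=X\triangle Y$. If $j\in Z\setminus B$, every neighbor of $j$ on the same side of $X$ also lies in $Z$. Since $X$ is a split,
$$u_j(Z)\ge\alpha\qquad\text{for all }j\in Z\setminus B.\tag{3}$$

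Consider a connected component of the subgraph induced by $Z$ that misses $B$. By (3) it is an $\alpha$-community. It lies within one side of $Y$, hence within one side of $X$, so its complement also contains an $\alpha$-community. By Lemma 1(a), its volume is at least $\kappa$. Let $R$ contain one node from each such component. Then $|R|\le264b/\kappa$, so there are $n^{O(b/\kappa)}$ possibilities for $R$. Every component of $Z$ meets $B\cup R$.

Next, build a set $D$ greedily from the empty set, writing $U=\bigcup_{v\in D}\mathcal N_v$. While some node $v$ has $u_v(Z\setminus U)>\gamma$, add it to $D$. Each addition covers more than $\gamma d_v$ new nodes of $Z$, so $\operatorname{vol}(D)\le|Z|/\gamma$. At the end,
$$\|u(Z\setminus U)\|_\infty\le\gamma,\qquad|U|\le\frac{264b}{\gamma d},\qquad|D|\le r:=\frac{264b}{\gamma d^2}.\tag{4}$$

Since $\gamma<\alpha$, (3) and (4) show that every node of $Z\setminus B$ has a neighbor in $U$, and so is within distance $2$ of $D$. Every node of $D$ has a neighbor in $Z$, from which a path in $Z$ leads to $B\cup R$. It follows that every node of $D$ can be reached from $B\cup R$, through nodes of $D$, by jumps of length at most $5$.

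Given $R$, we can therefore recover $D$ by a search. Process the nodes of $B\cup R$, followed by the nodes of $D$ as they are discovered. For each, ask which of the not yet queried nodes within distance $5$ belong to $D$, in a fixed order. This takes at most
$$q=2\Delta^5(|B|+|R|+r)=O(\Delta^5b/\gamma)$$
yes-or-no questions, and at most $r$ answers are positive. For any $z\in(0,1]$, the number of such answer strings, padded with negative answers, is at most $z^{-r}(1+z)^q$. Taking $z=\Delta^{-7}$ leaves $\exp(O(b\ln\Delta/(\gamma d^2)))$ possibilities for $D$.

*Step 3: counting the remaining profiles.* It remains to count the members of $\mathcal X$ with a given $D$, and hence a given $U$. We use the Gaussian volume argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991). If $U$ is empty, (4) allows only one member. Otherwise, let $\nu$ be the Gaussian measure on $\mathbb R^U$ whose coordinates are independent, with mean $0$ and variance $\sigma^2=\gamma^2d/(8\ln\Delta)$. Set
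$$K=\Big\{g\in\mathbb R^U:\ \Big|\sum_{j\in\mathcal N_v\cap U}g_j\Big|\le\gamma d_v\text{ for all }v\in\mathcal V\Big\}.$$
At most $\Delta|U|$ of these constraints are nontrivial. Each fails with probability at most $2e^{-\gamma^2d_v/(2\sigma^2)}\le2\Delta^{-4}$. Lemma 2(b) gives $\nu(K)\ge\exp(-4|U|\Delta^{-3})$.

For each member $X$, let $y_X=\mathbf 1_{X\cap U}-\mathbf 1_{Y\cap U}$, so that $\|y_X\|_2^2\le264b/d$. The translates $y_X+K$ are disjoint. Indeed, if two of them met, the profiles of $X\cap U$ and $X'\cap U$ would be within $2\gamma$ of each other. By (4), so are the profiles of $X\setminus U$ and $X'\setminus U$, which contradicts the separation of $\mathcal X$.

Since $K=-K$, we have
$$\nu(y+K)=e^{-\|y\|_2^2/(2\sigma^2)}\int_K\cosh\Big(\frac{y\cdot g}{\sigma^2}\Big)\,d\nu(g)\ge e^{-\|y\|_2^2/(2\sigma^2)}\nu(K).$$
The number of members is therefore at most
$$\exp\left(\frac{132b}{d\sigma^2}+\frac{4|U|}{\Delta^3}\right)=\exp\left(O\left(\frac{b\ln\Delta}{\gamma^2d^2}\right)\right).$$
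Multiplying the bounds from the three steps proves the theorem. ∎

## 5 Opinion Dynamics in Fixed Networks with Random Thresholds

**Definition 4.** The thresholds are **$\epsilon$-subuniform** if they are independent and
$$\mathbb P(t_i<k)\ge\min\left\{1,\frac{(1+\epsilon)k}{d_i}\right\}\qquad\text{for all }i\in\mathcal V,\ k\in\mathbb N.\tag{5}$$

Equality holds when $t_i=\lfloor\theta_id_i\rfloor$ with $\theta_i$ uniform on $[0,1/(1+\epsilon)]$. In general, different nodes may have different distributions. Condition (5) forces $t_i<d_i/(1+\epsilon)$ with probability one.

The role of the uniform distribution can be seen by counting edges. Under (5) with equality, an edge from a cascade to an outside node $i$ recruits that node with probability at least $(1+\epsilon)/d_i$, and the recruit has $d_i$ edges. Each edge spent thus returns at least $1+\epsilon$ edges on average. The next lemma makes this precise for a cascade in which node $i$ is initially credited with $h_i$ adopting neighbors.

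Fix $0<\epsilon\le1/2$ and put $\beta=1-\epsilon/5$. For $h\in\mathbb N^{\mathcal V}$, define
$$A_h=\big\langle\{i:t_i<h_i\}\big\rangle,\qquad L_h=\{i:(1+\epsilon)h_i<d_i\},\qquad J_h=\sum_{i\notin A_h}\big(d_i(A_h)-h_i\big)_+,$$
and
$$\Psi(h)=\Big(1+\frac\epsilon2\Big)\Big(J_h+\sum_{i\in L_h}h_i\Big)-\beta\operatorname{vol}(A_h\cap L_h).$$
Every node outside $L_h$ has $t_i<h_i$, and so belongs to $A_h$.

**Lemma 5.** *Suppose the thresholds are independent and satisfy (5) with equality. For every fixed $h$ and every $s\ge0$,*
$$\mathbb P(\Psi(h)\ge s)\le e^{-\epsilon s/(4\Delta)}.$$

*Proof.* We reveal $A_h$ by questions. The nodes outside $L_h$ are active from the start, and any other node becomes active when it answers yes.

First ask each $i\in L_h$ whether $t_i<h_i$, and give this question *weight* $h_i$. Set $k_i=h_i$ for each inactive node. Then, while some inactive node $i$ has more than $k_i$ active neighbors, ask whether $t_i=k_i$. Give this question weight $1$, and increase $k_i$ by one if the answer is no.

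An inactive node always has $t_i\ge k_i$, so the final active set is closed. A node activated in the second phase has more than $t_i$ active neighbors. So the final active set is exactly $A_h$. Each $i\notin A_h$ receives at least $(d_i(A_h)-h_i)_+$ questions in the second phase.

Given the past, a question of weight $w$ to node $i$ is answered yes with probability at least $(1+\epsilon)w/d_i$. In the second phase, this holds because
$$\mathbb P(t_i=k\mid t_i\ge k)=\min\left\{1,\frac{1+\epsilon}{d_i-(1+\epsilon)k}\right\}\ge\frac{1+\epsilon}{d_i}.$$
Give the question the score $\xi=(1+\epsilon/2)w-\beta d_i\mathbf 1\{\text{yes}\}$, and let $\mu=\epsilon/(4\Delta)$. Since $1-e^{-x}\ge x(1-x/2)$ for $x\ge0$,
$$\mathbb E\big[e^{\mu\xi}\mid\text{past}\big]\le\exp\Big(\mu w\Big[1+\frac\epsilon2-(1+\epsilon)\beta\Big(1-\frac\epsilon8\Big)\Big]\Big)\le1.$$
The last step uses $(1+\epsilon)\beta(1-\epsilon/8)\ge(1+\epsilon)(1-\epsilon/3)\ge1+\epsilon/2$.

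The number of questions is bounded, and the total score is at least $\Psi(h)$. Thus $\mathbb Ee^{\mu\Psi(h)}\le1$, and Markov's inequality completes the proof. ∎

We can now prove the main result.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$, let $\mathcal G$ be an undirected network with $d\ge2$, and put $\kappa=\kappa_{\epsilon/10}$. Suppose that*
$$d^2\ge C\epsilon^{-7}\Delta\ln\Delta,\qquad\kappa\ge C\epsilon^{-3}\Delta\ln n,\tag{6}$$
*and that the thresholds are $\epsilon$-subuniform. Let $\rho=\exp(-\epsilon^3\kappa/(640\Delta))$, which is at most $n^{-2}$.*

*(a) With probability at least $1-\rho$, the network is $(\mathcal T+1)$-robust, so consensus is guaranteed.*

*(b) With probability at least $1-\rho$, we have $\langle S\rangle=\mathcal V$ simultaneously for all sets $S$ with $e(S,S)>\frac\epsilon5\operatorname{vol}(S)$.*

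*(c) Every fixed set $S$ satisfies $\mathbb P(\langle S\rangle\ne\mathcal V)\le\rho+\exp(-\epsilon\operatorname{vol}(S)/(5\Delta))$.*

*Proof.* Lowering thresholds preserves robustness and enlarges closures. By a monotone coupling, we may therefore assume equality in (5). Put $\alpha=\epsilon/10$ and $\gamma=\epsilon^2/400$, so that $\beta=1-2\alpha$. We prove (b) first.

*Step 1: a small family of initial credits.* For each integer $b$ with $\kappa\le b\le n^2$, fix a maximal family $\mathcal X_b$ as in Theorem 2. These families do not depend on the thresholds. If $C$ is large enough, (6) gives $|\mathcal X_b|\le\exp(\epsilon^3b/(320\Delta))$. To each $X'\in\mathcal X_b$, associate the vector $h$ given by
$$h_i=\big\lceil d_i\,(u_i(X')-4\gamma)_+\big\rceil.$$
Consider the event that
$$\Psi(h)<\epsilon^2b/40\quad\text{for every }b\text{ and every }h\text{ associated with }\mathcal X_b.\tag{7}$$
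By Lemma 5, it fails with probability at most
$$\sum_b|\mathcal X_b|\,e^{-\epsilon^3b/(160\Delta)}\le n^2e^{-\epsilon^3\kappa/(320\Delta)}\le\rho,$$
provided $C\ge1280$. We show that (7) implies the conclusion of (b).

*Step 2: a stalled cascade contains a split.* Suppose $e(S,S)>2\alpha\operatorname{vol}(S)$ but $A=\langle S\rangle\ne\mathcal V$. Choose $X\subseteq A$ to maximize
$$f(X)=e(X,X)-2\alpha\operatorname{vol}(X).$$
Since $f(S)>0$, the set $X$ is nonempty. Removing a node cannot increase $f$, so $u_i(X)\ge\alpha$ for $i\in X$. Adding nodes of $A$ cannot increase $f$ either, so
$$e(W,W)+2e(W,X)\le2\alpha\operatorname{vol}(W)\qquad\text{for all }W\subseteq A\setminus X.\tag{8}$$
In particular, $u_i(X)\le\alpha$ for $i\in A\setminus X$. For $i\notin A$, we have $d_i(X)\le t_i<d_i/(1+\epsilon)\le(1-\alpha)d_i$. Hence $X$ is an $\alpha$-split, and $b=\partial X\ge\kappa$.

By maximality of $\mathcal X_b$, some $X'\in\mathcal X_b$ has $\|u(X)-u(X')\|_\infty\le4\gamma$. Since $d_i(X)$ is an integer, the associated vector satisfies
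$$h_i\le d_i(X)\le h_i+8\gamma d_i\qquad\text{for all }i.\tag{9}$$

*Step 3: counting edges.* Since $A$ is closed, (9) gives $A_h\subseteq A$. Put $W=A_h\setminus X$. Nodes of $W$ have $h_i\le\alpha d_i$, so $W\subseteq A_h\cap L_h$.

We bound the terms of $\operatorname{vol}(A_h)=\sum_id_i(A_h)$ in two ways. For $i\notin A_h$, we use $d_i(A_h)\le h_i+(d_i(A_h)-h_i)_+$, together with $h_i\le d_i(X)$ if $i\in X$. For $i\in A_h$, we use $d_i(A_h)\le d_i(X)+d_i(W)$. This yields
$$\operatorname{vol}(A_h)\le J_h+\sum_{i\notin X}h_i+\sum_{i\in X}d_i(X)+2e(W,X)+e(W,W).$$
By (8), the last two terms total at most $2\alpha\operatorname{vol}(A_h\cap L_h)$. The left side equals $\operatorname{vol}(L_h^c)+\operatorname{vol}(A_h\cap L_h)$. Therefore
$$J_h-\beta\operatorname{vol}(A_h\cap L_h)\ge\operatorname{vol}(L_h^c)-\sum_{i\notin X}h_i-\sum_{i\in X}d_i(X).$$
Let $a_i=\min\{d_i,(1+\epsilon/2)h_i\}$, and note that $a_i\ge h_i$. Substituting into the definition of $\Psi$ gives
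$$\Psi(h)\ge\sum_{i\in\mathcal V}a_i-\sum_{i\notin X}h_i-\sum_{i\in X}d_i(X)\ge\sum_{i\in X}\big(a_i-d_i(X)\big).$$

For $i\in X$, (9) and $d_i(X)\ge\alpha d_i$ give
$$\Big(1+\frac\epsilon2\Big)h_i-d_i(X)\ge\Big(\frac{\epsilon\alpha}2-10\gamma\Big)d_i=\frac{\epsilon^2}{40}d_i.$$
Hence $a_i-d_i(X)\ge\min\{d_i(X^c),\epsilon^2d_i/40\}\ge\epsilon^2d_i(X^c)/40$. Summing over $X$, we obtain $\Psi(h)\ge\epsilon^2b/40$. This contradicts (7) and proves (b).

*Step 4: the remaining claims.* Suppose $S_1$ and $S_2$ are disjoint unreachable sets. Then $e(S_1,S_1)\ge\frac{\epsilon}{1+\epsilon}\operatorname{vol}(S_1)>\frac\epsilon5\operatorname{vol}(S_1)$, while $\langle S_1\rangle\subseteq S_2^c\ne\mathcal V$. So (a) follows from (b).

For (c), take $h_i=d_i$ on $S$ and $h_i=0$ elsewhere. Then $A_h=\langle S\rangle$, $L_h=S^c$ and $J_h=\partial A_h$. If the conclusion of (b) holds and $A_h\ne\mathcal V$, then $e(A_h,A_h)\le2\alpha\operatorname{vol}(A_h)$. This gives $J_h\ge\beta\operatorname{vol}(A_h)$, and so $\Psi(h)\ge\beta\operatorname{vol}(S)$. Lemma 5 and $\beta/4\ge1/5$ complete the proof. ∎

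Note that the initial opinions in (a) and the seed set in (b) may be chosen after the thresholds are known. In a regular network satisfying (6), part (c) shows that any given node triggers a complete cascade with probability at least $1-e^{-\epsilon/5}-n^{-2}$.

Some nodes of exceptional degree can also be accommodated. Suppose $H\subset\mathcal V$ contains no $(\epsilon/2)$-community, and $u_i(H)\le\epsilon/4$ for all $i\notin H$. Since $(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2$, the thresholds are $(\epsilon/2)$-subuniform for the network $\mathcal G-H$. An unreachable set $S$ of $\mathcal G$ is an $(\epsilon/2)$-community, so $S\setminus H$ is nonempty and unreachable in $\mathcal G-H$. To obtain consensus with high probability, it is therefore enough to verify (6) for $\mathcal G-H$, with $\epsilon/2$ in place of $\epsilon$.

## 6 Opinion Dynamics in Specific Families of Networks

We now verify (6) for several families, beginning with the chains of Section 2.

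**Lemma 6.** *For $\alpha\le1/2$, the chain $\mathcal C(\ell,m,k)$ has $\kappa_\alpha\ge\alpha km/2$.*

*Proof.* Let $X$ be an $\alpha$-split. Since $d\ge m$, each side has more than $\alpha m$ nodes. Designate a majority side in each clique, and let $s$ be the total number of minority nodes. The edges inside the cliques give $\partial X\ge sm/2$, which suffices if $s\ge\alpha m$. Otherwise, each side is the majority in some clique. Two consecutive cliques then have different majorities, and at least $k(m-s)\ge km/2$ of the edges between them are cut. ∎

The *conductance* $\Phi$ is the minimum of $\partial X/\min\{\operatorname{vol}(X),\operatorname{vol}(X^c)\}$ over nonempty proper subsets $X$.

**Corollary 1.** *For each fixed $\epsilon\in(0,1/2]$, there is a constant $C_\epsilon$ such that $\epsilon$-subuniform thresholds guarantee consensus a.a.s. on each of the following families:*

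*(a) chains $\mathcal C(\ell,m,k)$ with $k\ge C_\epsilon\ln n$;*

*(b) networks with $\Phi d^2\ge C_\epsilon\Delta\ln n$;*

*(c) $d$-regular networks with $d\ge C_\epsilon$ whose second largest adjacency eigenvalue is at most $\epsilon d/20$;*

*(d) hypercubes.*

*Proof.* Let $\alpha=\epsilon/10$. In each case the degree condition in (6) holds for large $C_\epsilon$ and $n$; in (b) we use $\Phi\le1$. It remains to bound $\kappa_\alpha$.

Part (a) follows from Lemma 6 and $\Delta\le3m$. For (b), every $\alpha$-community has volume at least $\alpha d^2$, so $\kappa_\alpha\ge\alpha\Phi d^2$.

For (c), let the smaller side $X$ of a split have $sn$ nodes. The standard spectral bound on cuts gives
$$(1-\alpha/2)\,d\,s(1-s)n\le\partial X\le(1-\alpha)\,d\,sn.$$
Hence $s\ge\alpha/2$ and $\kappa_\alpha\ge\alpha dn/8$.

For (d), a subgraph of the hypercube with minimum degree $j$ has at least $2^j$ nodes, and every set satisfies $\partial X\ge\min\{|X|,|X^c|\}$. Thus $\kappa_\alpha\ge2^{\alpha d}$, whereas $\Delta\ln n\le d^2$. ∎

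Part (a) proves the claim made in Section 2. Part (c) includes random regular graphs of large constant degree, whose second eigenvalue is a.a.s. at most $2\sqrt{d-1}+o(1)$ (Friedman, 2008).

## 7 Tightness of the Conditions

Throughout this section, $t_i=\lfloor\theta_id_i\rfloor$, where the $\theta_i\in[0,1]$ are i.i.d. with a fixed distribution. We write $F(x)=\mathbb P(\theta_i<x)$. Condition (5) holds whenever $F(x)\ge\min\{1,(1+\epsilon)x\}$ for all $x\ge0$.

**Theorem 4.** *Fix $\alpha\in(0,1/2]$.*

*(a) Suppose $F(x)<x$ for some $x\in(0,1]$. Then there are regular networks with $d=\Theta(n)$ and $\kappa_\alpha=\Omega(n^2)$ that a.a.s. are not $(\mathcal T+1)$-robust.*

*(b) Suppose $\mathbb P(\theta_i>0)>0$. Then there are networks with $d\to\infty$, $\Delta\le2d$ and $\kappa_\alpha=\Omega(\Delta\ln n)$ that a.a.s. are not $(\mathcal T+1)$-robust.*

*(c) Suppose $\theta_i$ is uniform on $[0,1/(1+\epsilon)]$, where $0<\epsilon\le1/2$. Then every network fails to be $(\mathcal T+1)$-robust with probability at least $\exp(-3\kappa_\epsilon/(\epsilon^2d))$.*

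*Proof.* For (a), let $\delta=(x-F(x))/2$ and take $\mathcal C(2,m,\lfloor\delta m\rfloor)$ with $m\to\infty$. Lemma 6 gives the bound on $\kappa_\alpha$. In each clique, take the set of nodes with $\theta_i\ge x$. A.a.s. this set omits at most $(F(x)+\delta)m<m$ nodes of the clique. Each of its nodes then has at most $(F(x)+2\delta)m=xm\le\theta_id_i$ outside neighbors. The two sets are thus disjoint and unreachable.

For (b), choose $x>0$ with $p=\mathbb P(\theta_i\ge x)>0$. Take $\mathcal C(\ell,m,k)$ with $k=\lfloor xm/2\rfloor$ and $\ell=\lceil(2/p)^m\rceil$. Then $\Delta$ and $\ln n$ are both $\Theta(m)$, and Lemma 6 gives $\kappa_\alpha=\Omega(m^2)$. A clique in which all $\theta_i\ge x$ is unreachable. The number of such cliques is binomial with mean at least $2^m$, so a.a.s. there are at least two.

For (c), we may assume $\kappa_\epsilon<\infty$. Take an $\epsilon$-split attaining $\kappa_\epsilon$, and let $c_i\le(1-\epsilon)d_i$ be the number of cut edges at node $i$. Put $y_i=(1+\epsilon)c_i/d_i\le1-\epsilon^2$. Both sides are unreachable if $t_i\ge c_i$ for all $i$. Using $1-y\ge e^{-y/(1-y)}$, this has probability
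$$\prod_i(1-y_i)\ge\exp\Big(-\epsilon^{-2}\sum_iy_i\Big)\ge\exp\Big(-\frac{3\kappa_\epsilon}{\epsilon^2d}\Big).\qquad∎$$

Theorems 3 and 4(a) identify the uniform distribution as critical. If $F(x)\ge x$ on $[0,1]$, then dividing all the fractions by $1+\epsilon$, for arbitrarily small $\epsilon$, gives consensus a.a.s. on every sequence of networks satisfying (6). If $F$ dips below the diagonal anywhere, then consensus fails on networks that satisfy (6) for every fixed $\epsilon$ once $n$ is large. Granovetter's diagonal condition thus governs this whole class of networks.

Part (c) shows that cuts between communities also control the probability of failure on each individual network. For a regular network satisfying (6), with fractions uniform on $[0,1/(1+\epsilon)]$,
$$\exp\Big(-\frac{3\kappa_\epsilon}{\epsilon^2d}\Big)\le\mathbb P(\text{consensus is not guaranteed})\le\exp\Big(-\frac{\epsilon^3\kappa_{\epsilon/10}}{640\,d}\Big).$$

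Finally, consider the mixed model of Cheng and Mei (2026), with equal weights on neighbors and inertia in $(0,1)$. Their necessary and sufficient condition for consensus is $(\mathcal T+1)$-robustness with $t_i=0$ for averaging nodes and $t_i=\lfloor d_i/2\rfloor$ for median nodes. Let each node be an averaging node independently with probability $p$. Theorem 3 applies when $p\ge(1+\epsilon)/2$, and Theorem 4(a) applies when $p<1/2$. The critical proportion of averaging nodes for this class of networks is therefore $1/2$.

## 8 Summary and Open Questions

We showed that, on undirected networks with large and comparable degrees, independent thresholds slightly below uniform reduce the question of consensus to a cut condition. Cuts of a sufficiently large multiple of $\Delta\ln n$ edges between communities suffice. Both this order and the uniform boundary are best possible for the class.

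Several questions remain. We have not classified the borderline distributions, which satisfy $F(x)\ge x$ but satisfy $F(x)\ge\min\{1,(1+\epsilon)x\}$ for no $\epsilon>0$. We do not know whether the degree condition in (6) can be removed, which would matter for networks dominated by hubs. The edge count in Theorem 3 also uses the symmetry of the links, and we leave directed networks open.
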